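# The Exact Worst-Case Load of Combinatorial Multi-Access Caching With Any Number of Active Users Under Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brunero and Elia determined the optimal load, under uncoded placement, of the multi-access network in which every set of $\lambda$ out of $\Lambda$ caches serves one user. Their result requires all $\binom{\Lambda}{\lambda}$ users to be present. We determine the optimal worst-case load under uncoded placement when any $K$ of these users, unknown at placement time, are active. The result holds for every $K$ and every cache size, provided that there are at least $K$ files, and it allows mixed access degrees and repeated access sets. More generally, under the same assumptions, their converse argument gives the exact worst-case load of every class of topologies that is closed under relabeling of the caches and under Erdős–Ko–Rado shifts. The new ingredient is a delivery scheme, based on exterior algebra, which gives each absent user a fictitious demand so that many multicast messages become redundant. The scheme also limits how far the known lower bound for dense random topologies can be raised, for fixed access degree and cache redundancy as $\Lambda\to\infty$.

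## I. Introduction

In coded caching, a server fills a set of caches before the requests are known, and later broadcasts messages that are useful to several users at once. The scheme of Maddah-Ali and Niesen (MAN) [1] treats users that have one cache each. It is optimal under uncoded placement when there are at least as many files as users [2], [3]. The optimum under uncoded placement is also known when several users share a cache, for every occupancy profile, if the assignment of users to caches is unknown at placement time [4].

### A. Multi-Access Coded Caching

Much less is known when a user reads several caches, a model introduced in [5]. Muralidhar *et al.* [6] considered $\Lambda$ caches, each holding a fraction $t/\Lambda$ of the library, with one user for every set of $\lambda$ caches. For this *combinatorial topology* they achieved the load

$$R_{\mathrm{comb}}:=\binom{\Lambda}{t+\lambda}\Big/\binom{\Lambda}{t}.$$

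Brunero and Elia [7] proved it optimal under uncoded placement, by averaging index coding bounds over the permutations of the caches. Coded placement can do better [8].

This exact result concerns a fully populated network. The longer paper [9] points out that only a sparse range of user numbers is covered, and enlarges the range by superposing complete combinatorial topologies. For connectivities that are unknown at placement time, it gives lower bounds on the average load, without matching schemes.

Later work treats topologies built from designs [10] and combinatorial networks with offline caches [11], the latter following the hotplug model of [12]. For an arbitrary topology under the MAN placement, Yang *et al.* [13] construct deliveries by graph coloring and compare them numerically with the index coding bound. For the cyclic topology, Wan *et al.* [14] use determinants to obtain an optimal delivery for a particular placement. To our knowledge, for $\lambda\ge2$ the exact tradeoff has remained open for a general number of active users.

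### B. Main Contributions

We show how far the exact result of [7] extends. All optimality statements assume uncoded placement and at least as many files as active users.

- We find the exact worst-case tradeoff for every number of active users (Theorem 1). The theorem of [7] and its generalization [9, Thm. 1] are the case in which nobody is absent.
- We prove that the cache-permutation converse cannot be improved for any class of topologies closed under relabeling and shifting (Theorem 2).
- We find the exact tradeoff of a family of individual topologies, known up to the labels of the caches (Theorem 3). Already for one with five caches, no clique-cover delivery from the MAN placement is optimal.
- For fixed $\lambda$ and integer $t$, with $\Lambda\to\infty$ and a number of users proportional to $\binom\Lambda\lambda$, we show that the average-load bound of [9, Thm. 2] is within a factor $1+t/\lambda+o(1)$ of the optimum (Theorem 4).

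Our converse is the argument of [7] applied to an arbitrary topology. The contribution is the delivery that meets it, which draws on several earlier ideas. Omitting linearly dependent multicast messages comes from [3], and was extended to linear-combination demands in [15]. Combinatorial shifting is due to Erdős, Ko and Rado (see [16]). The generic change of basis in an exterior algebra is that of Kalai's algebraic shifting [17], and the view of a shift as a limit of linear maps appears in [18], [19]. The proof of Theorem 4 follows the sharp-threshold method of [20].

### C. Paper Outline

Section II gives the model and Section III states the results. Section IV proves the converse. Section V constructs the delivery and completes the proofs of Theorems 1–3. Section VI treats random topologies, and Section VII concludes.

### D. Notation

We write $[n]=\{1,\dots,n\}$, $[0]=\emptyset$ and $[a:b]=\{a,\dots,b\}$. We set $\max\emptyset=0$, and $\binom nk=0$ unless $0\le k\le n$. A *$\lambda$-family* is a set of $\lambda$-subsets of $[\Lambda]$. The submatrix of $G$ with rows $\mathcal A$ and columns $\mathcal U$ is $G[\mathcal A,\mathcal U]$, and the empty determinant is $1$. In examples, $12$ stands for $\{1,2\}$.

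## II. System Model

A server holds $N$ files $W_1,\dots,W_N$ of $B$ bits each and reaches the users through an error-free broadcast link. There are $\Lambda$ caches of $MB$ bits each, where $0\le M\le N$. Each user reads, at no cost, the caches in its *access set* $\mathcal U\subseteq[\Lambda]$.

A *topology* $\mathsf H$ is the multiset of the access sets of the active users. Sums over $\mathsf H$ count multiplicities. We always assume that $|\mathsf H|\le N$.

During placement, the server knows only a nonempty class $\mathfrak F$ of possible topologies. During delivery, a topology $\mathsf H\in\mathfrak F$ and the demands are revealed to everyone. The server then broadcasts at most $RB$ bits, from which every user must recover its file without error.

**Definition 1 (Uncoded Placement).** A placement is *uncoded* if every cache stores a subset of the library bits. We write $W_{n,\mathcal T}$ for the bits of $W_n$ that are stored in exactly the caches of $\mathcal T$.

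Let $R^\star_{\mathrm u}(\mathfrak F,M)$ be the infimum, over file sizes and over schemes with uncoded placement, of the loads $R$ that suffice for all topologies in $\mathfrak F$ and all demands.

The *MAN placement* with parameter $t\in[0:\Lambda]$ splits each file equally among the subfiles $W_{n,\mathcal T}$ with $|\mathcal T|=t$. It uses memory $M=tN/\Lambda$. We write $R_t(\mathsf H)$ for the optimal load of the single topology $\mathsf H$ under this placement.

**Example 1 ($\Lambda=5$, $\lambda=2$).** The topology $\{12,13,23,14,24,35,45\}$ arises from the combinatorial topology when users $34$, $15$ and $25$ are absent.

**Definition 2 (Relabelings and Shifts).** A *relabeling* applies a permutation of $[\Lambda]$ to all access sets. For $i<j$, the *shift* $\sigma_{ij}$ acts on a topology as follows. For every $\mathcal A\subseteq[\Lambda]\setminus\{i,j\}$, it compares the multiplicities of $\mathcal A\cup\{i\}$ and $\mathcal A\cup\{j\}$, and gives the larger to the first set and the smaller to the second. A topology fixed by all shifts is *shifted*.

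On a $\lambda$-family, $\sigma_{ij}$ replaces $j$ by $i$ in each member for which this gives a $\lambda$-set outside the family. Thus a $\lambda$-family is shifted exactly when it is closed under replacing an element of a member by a smaller element outside that member.

Finally, for $m,t\in[0:\Lambda]$ define

$$\varphi_m(t):=\frac{\binom{\Lambda-m}{t}}{\binom{\Lambda}{t}}=\frac{\binom{\Lambda-t}{m}}{\binom{\Lambda}{m}},\qquad \Phi_{\mathsf H}(t):=\sum_{\mathcal U\in\mathsf H}\varphi_{\max\mathcal U}(t).$$

Both functions are extended to real $t\in[0,\Lambda]$ by linear interpolation.

## III. Main Results

Let $\boldsymbol L=(L_0,\dots,L_\Lambda)$ be a vector of nonnegative integers. The generalized combinatorial topology of [9] has $L_\lambda$ users on every $\lambda$-set of caches. The number of its users that read only caches in $[m]$ is

$$P(m):=\sum_{\lambda=0}^{\Lambda}L_\lambda\binom m\lambda .$$

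Let $\mathfrak F(\boldsymbol L,K)$ be the class of topologies formed by any $K$ of its users.

**Theorem 1.** *Let $1\le K\le\min\{N,P(\Lambda)\}$, and let $m_k:=\min\{m\in[0:\Lambda]:P(m)\ge k\}$. Under uncoded placement, the optimal worst-case load for $\mathfrak F(\boldsymbol L,K)$ is the piecewise linear curve through the points*

$$(M,R^\star_{\mathrm u})=\left(t\frac N\Lambda,\ \sum_{k=1}^{K}\frac{\binom{\Lambda-m_k}{t}}{\binom\Lambda t}\right),\qquad t\in[0:\Lambda].\tag{1}$$

*Proof.* See Section V-D. ∎

In the model of [7], one entry $L_\lambda$ equals $1$ and the others vanish. For $K=\binom m\lambda$ active users, Lemma 2 below turns (1) into

$$R^\star_{\mathrm u}=\frac1{\binom\Lambda t}\sum_{j\ge\lambda}\binom mj\binom{\Lambda-m}{t+\lambda-j}.\tag{2}$$

The worst case occurs when the users crowd onto $m$ caches. Taking $m=\Lambda$ recovers $R_{\mathrm{comb}}$.

*Remark 1.* The scheme that achieves (1) uses the MAN placement, which depends on neither $K$ nor $\boldsymbol L$, and it serves different access degrees separately. The two observations of [7, Remark 1] therefore remain true, in the worst-case sense, for every number of active users.

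*Remark 2.* One could run the scheme of [6] and skip the messages that contain no active user. This can lose a factor exponential in $\lambda$. To see this, take

$$t=\lambda,\qquad g=\tbinom{2\lambda}{\lambda},\qquad \beta=g^{-1/\lambda}\le\tfrac12,\qquad K=\tbinom{\lceil\beta\Lambda\rceil}{\lambda},$$

and let $\Lambda\to\infty$. If the active users are chosen at random, the expected fraction of messages retained tends to $1-(1-1/g)^g\ge1-1/e$. On the other hand, (2) gives

$$R^\star_{\mathrm u}/R_{\mathrm{comb}}\to\Pr[\mathrm{Bin}(2\lambda,\beta)\ge\lambda]\le(4\beta(1-\beta))^\lambda .$$

The last quantity is $(3/4+o(1))^\lambda$ as $\lambda\to\infty$.

Theorem 1 follows from a general statement about the converse of [7].

**Theorem 2.** *Let $\mathfrak F$ be a nonempty class of topologies, each with at most $N$ users, that is closed under relabelings and shifts. Then, for every $M\in[0,N]$,*

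$$R^\star_{\mathrm u}(\mathfrak F,M)=\max_{\mathsf H\in\mathfrak F}\Phi_{\mathsf H}(\Lambda M/N).$$

*Proof.* The converse is in Section IV and the achievability is in Section V. ∎

For instance, the theorem covers the $\lambda$-families of $K$ users in which every two users share at least $r$ caches. It also covers those in which no $r$ users have pairwise disjoint access sets. Shifts preserve both properties [16].

The same delivery solves some topologies individually. For $\lambda\ge2$ and $\lambda-1\le w<\Lambda$, choose arbitrary sets $\mathcal N_i\subseteq[i-1]$ of size $n_i:=\min\{i-1,w\}$. We call

$$\mathsf H=\{\mathcal A\cup\{i\}:\ i\in[\Lambda],\ \mathcal A\subseteq\mathcal N_i,\ |\mathcal A|=\lambda-1\}$$

a *$w$-stacked topology*. One example places the caches on a line, with one user for each $\lambda$-set that fits within $w+1$ consecutive caches. The case $w=\Lambda-1$ is the combinatorial topology.

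**Theorem 3.** *Let $\mathsf H$ be $w$-stacked with $|\mathsf H|\le N$, and let $\mathfrak F$ be the class of its relabelings. Then, with $t=\Lambda M/N$,*

$$R^\star_{\mathrm u}(\mathfrak F,M)=\sum_{i=1}^{\Lambda}\binom{n_i}{\lambda-1}\varphi_i(t).$$

*For integer $t$, this is also the value of $R_t(\mathsf H)$.*

*Proof.* See Section V-D. ∎

We finally turn to random topologies. Put $Q=\binom\Lambda\lambda$. In the ensemble $\mathcal B_\lambda$ of [9], all multisets of $K$ access sets of size $\lambda$ are equally likely. At $M=tN/\Lambda$ with $t\in[0:\Lambda-\lambda+1]$, the lower bound of [9, Thm. 2] on the average load under uncoded placement is $(K/Q)R_{\mathrm{comb}}$ plus a nonnegative term.

**Theorem 4.** *Fix integers $\lambda\ge1$ and $t\ge0$. Put $\alpha=1+t/\lambda$ and $\psi(p)=1-(1-p)^\alpha$, and let $\Lambda\to\infty$.*

*(a) If $\mathsf H$ is a uniformly random $\lambda$-family of size $K$, then, uniformly in $K\in[0:Q]$,*

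$$\mathbb E\,R_t(\mathsf H)\le\big(\psi(K/Q)+o(1)\big)R_{\mathrm{comb}} .$$

*(b) If $\mathsf H$ is drawn from $\mathcal B_\lambda$ and $K/Q\to\kappa\in(0,\infty)$, then*

$$\limsup\frac{\mathbb E\,R_t(\mathsf H)}{(K/Q)R_{\mathrm{comb}}}\le\min\left\{\alpha,\ \Big(1+\frac1\kappa\Big)(1+\ln\alpha)\right\}.$$

*Proof.* See Section VI. ∎

In this regime, part (b) limits the factor by which the ensemble bound of [9] can be raised.

## IV. Proof of the Converse Bound

We adapt the proof of [7], which uses the index coding approach of [2].

**Lemma 1.** *If $\mathfrak F$ contains all relabelings of $\mathsf H$, then $R^\star_{\mathrm u}(\mathfrak F,M)\ge\Phi_{\mathsf H}(\Lambda M/N)$. Moreover, $R_t(\mathsf H)\ge\Phi_{\mathsf H}(t)$ for every $t\in[0:\Lambda]$.*

### A. Constructing the Index Coding Bound

Fix a scheme with uncoded placement and load $R$. List the users of $\mathsf H$ as $\mathcal U_1,\dots,\mathcal U_K$, so that $\mu_k:=\max\mathcal U_k$ is nondecreasing. Relabel $\mathsf H$ by a permutation $\pi$, and let the users request distinct files $d_1,\dots,d_K$.

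For user $k$, select the subfiles $W_{d_k,\mathcal T}$ with $\mathcal T\cap\pi([\mu_k])=\emptyset$. Fix the values of all unselected library bits.

If $k'\ge k$, then $\pi(\mathcal U_k)\subseteq\pi([\mu_{k'}])$. Hence the caches of user $k$ contain no bit selected for user $k'$. By running the decoders of users $1,2,\dots,K$ in this order, we recover every selected bit from the broadcast. Therefore

$$RB\ge\sum_{k=1}^K\ \sum_{\mathcal T:\ \mathcal T\cap\pi([\mu_k])=\emptyset}|W_{d_k,\mathcal T}|.\tag{3}$$

For the MAN placement and the identity permutation, the right side is $B\,\Phi_{\mathsf H}(t)$. This proves the second claim.

### B. Averaging the Bounds

Let $a_s$ be the fraction of library bits stored in exactly $s$ caches. Then $\sum_sa_s=1$ and $\sum_ssa_s\le\Lambda M/N$.

Average (3) over all $\pi$ and all distinct demands. Each $d_k$ is uniform on $[N]$, and a given $\mathcal T$ avoids $\pi([\mu_k])$ with probability $\varphi_{\mu_k}(|\mathcal T|)$. We obtain

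$$R\ge\sum_{s=0}^\Lambda a_s\Phi_{\mathsf H}(s).$$

For $s\in[0:\Lambda-1]$, the difference

$$\varphi_m(s)-\varphi_m(s+1)=\binom{\Lambda-s-1}{m-1}\Big/\binom\Lambda m$$

is nonnegative and nonincreasing in $s$. Thus the interpolated function $\Phi_{\mathsf H}$ is convex and nonincreasing. Jensen's inequality gives $R\ge\Phi_{\mathsf H}(\sum_ssa_s)\ge\Phi_{\mathsf H}(\Lambda M/N)$. ∎

## V. Proof of Achievability

### A. An Illustrative Example

Take Example 1 with $t=1$. For an active user $\mathcal U$, let $V_{\mathcal U}$ be its requested file. Give the absent users the fictitious demands

$$V_{34}=V_{12}\oplus V_{14}\oplus V_{23},\qquad V_{15}=V_{35},\qquad V_{25}=V_{45}.$$

Form the ten messages of [6], namely $X_{abc}=V_{ab,c}\oplus V_{ac,b}\oplus V_{bc,a}$, where the last index names the subfile. Every active user can decode from them. By the choice of the fictitious demands,

$$X_{125}\oplus X_{145}\oplus X_{235}\oplus X_{345}=0 .$$

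Nine messages therefore suffice. The load $9/5$ equals $\Phi_{\mathsf H}(1)$, so it is optimal by Lemma 1.

A clique-cover delivery sends XORs in which each intended user has cached all terms but its own. It cannot reach $9/5$ from this placement. For distinct demands, $21$ subfiles must be delivered. Such an XOR has at most three terms, and it has three only if its users are $ab,ac,bc$ with respective subfile indices $c,b,a$. The only such triples are $123$ and $124$, which account for six subfiles. Even if subfiles are split further, the load is at least $(6/3+15/2)/5=19/10$.

### B. The Delivery Scheme

We now choose fictitious demands in general. All fields have characteristic $2$, so determinants involve no signs. For a $\lambda$-family $\mathsf D$, a $\Lambda\times\Lambda$ matrix $G$ and a $\lambda$-set $\mathcal U$, define

$$\boldsymbol c_{\mathcal U}(G):=\big(\det G[\mathcal A,\mathcal U]\big)_{\mathcal A\in\mathsf D}.\tag{4}$$

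**Definition 3.** For $\lambda$-families $\mathsf H$ and $\mathsf D$, write $\mathsf H\preceq\mathsf D$ if the vectors $\boldsymbol c_{\mathcal U}(G)$, $\mathcal U\in\mathsf H$, are linearly independent for some matrix $G$ over some field of characteristic $2$.

The identity matrix shows that $\mathsf D\preceq\mathsf D$. The next lemma will count our transmissions.

**Lemma 2.** *If $\mathsf D$ is a shifted $\lambda$-family and $t\in[0:\Lambda]$, then exactly $\binom\Lambda t\Phi_{\mathsf D}(t)$ subsets of $[\Lambda]$ of size $t+\lambda$ contain a member of $\mathsf D$.*

*Proof.* Suppose that $\mathcal S$ contains a member of $\mathsf D$. Repeatedly replace an element of that member by a smaller unused element of $\mathcal S$. This shows that the $\lambda$ smallest elements of $\mathcal S$ form a member of $\mathsf D$. Each $\mathcal A\in\mathsf D$ is the set of the $\lambda$ smallest elements of exactly $\binom{\Lambda-\max\mathcal A}{t}$ sets of size $t+\lambda$. ∎

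**Lemma 3.** *If $\mathsf H\preceq\mathsf D$ and $\mathsf D$ is shifted, then $R_t(\mathsf H)\le\Phi_{\mathsf D}(t)$ for every $t\in[0:\Lambda]$.*

*Proof.* Fix a power of two $q>\Lambda(N+1)$. We regard subfiles as strings over $\mathbb F_q$ and describe the scheme for one symbol per subfile.

*1) Choosing the matrix.* Since $\mathsf H\preceq\mathsf D$, some $|\mathsf H|\times|\mathsf H|$ minor of the matrix with columns $\boldsymbol c_{\mathcal U}(G)$, $\mathcal U\in\mathsf H$, is a nonzero polynomial over $\mathbb F_2$ in the entries of $G$. Its product with $\det G$ has degree $\lambda|\mathsf H|+\Lambda<q$, so it does not vanish everywhere on $\mathbb F_q^{\Lambda\times\Lambda}$. Fix an invertible $G$ over $\mathbb F_q$ for which these columns are independent.

*2) Changing the basis.* Consider the commutative algebra

$$E=\mathbb F_q[x_1,\dots,x_\Lambda]/(x_1^2,\dots,x_\Lambda^2),$$

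which is the exterior algebra in characteristic $2$. Its degree-$r$ part $E_r$ has the basis $x_{\mathcal S}=\prod_{u\in\mathcal S}x_u$, $|\mathcal S|=r$. Put $y_a=\sum_uG_{au}x_u$ and $y_{\mathcal A}=\prod_{a\in\mathcal A}y_a$. In characteristic $2$,

$$y_a^2=0,\qquad y_{\mathcal A}=\sum_{|\mathcal U|=|\mathcal A|}\det G[\mathcal A,\mathcal U]\,x_{\mathcal U}.\tag{5}$$

Each $x_u$ is a linear combination of the $y_a$. Hence the products $y_{\mathcal S}$ with $|\mathcal S|=r$ span $E_r$, and so form a second basis of it.

Let $\Omega=\operatorname{span}\{y_{\mathcal A}:\mathcal A\in\mathsf D\}$. Consider the map $\Omega\to\mathbb F_q^{\mathsf H}$ that reads off the coefficients of $x_{\mathcal U}$, $\mathcal U\in\mathsf H$. By (5) and the choice of $G$, it has rank $|\mathsf H|$ and is onto. Thus, for each $\mathcal U\in\mathsf H$, there is an $\omega_{\mathcal U}\in\Omega$ with coefficient $1$ on $x_{\mathcal U}$ and coefficient $0$ on $x_{\mathcal U'}$ for every other $\mathcal U'\in\mathsf H$. These choices do not depend on the file contents, so all parties can agree on them.

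*3) Encoding.* Let user $\mathcal U$ request file $d_{\mathcal U}$. The server computes

$$X=\sum_{\mathcal U\in\mathsf H}\omega_{\mathcal U}\sum_{|\mathcal T|=t}W_{d_{\mathcal U},\mathcal T}\,x_{\mathcal T}\ \in E_{t+\lambda}.\tag{6}$$

Expand the inner sums in the second basis. Then $X$ is a linear combination of products $y_{\mathcal A}y_{\mathcal T}$ with $\mathcal A\in\mathsf D$ and $|\mathcal T|=t$. Such a product equals $y_{\mathcal A\cup\mathcal T}$ if the two sets are disjoint, and is zero otherwise.

Consequently, the coefficient of $y_{\mathcal S}$ in $X$ vanishes unless $\mathcal S$ contains a member of $\mathsf D$. The server sends only the coefficients for which $\mathcal S$ does contain one. By Lemma 2, the load is $\Phi_{\mathsf D}(t)$.

*4) Decoding.* Every user knows $X$ and expands it in the first basis. For each $\lambda$-set $\mathcal V$, let $\omega_{\mathcal U}(\mathcal V)$ be the coefficient of $x_{\mathcal V}$ in $\omega_{\mathcal U}$, and set

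$$V_{\mathcal V,\mathcal T}=\sum_{\mathcal U\in\mathsf H}\omega_{\mathcal U}(\mathcal V)\,W_{d_{\mathcal U},\mathcal T}.$$

If $\mathcal V\in\mathsf H$, this is $W_{d_{\mathcal V},\mathcal T}$. Otherwise it is a subfile of the fictitious demand of $\mathcal V$. In both cases it can be computed from any cache in $\mathcal T$. By (6), the coefficient of $x_{\mathcal S}$ in $X$ is

$$X_{\mathcal S}=\sum_{\mathcal V\subseteq\mathcal S,\ |\mathcal V|=\lambda}V_{\mathcal V,\mathcal S\setminus\mathcal V}.$$

User $\mathcal U$ lacks only the subfiles $W_{d_{\mathcal U},\mathcal T}$ with $\mathcal T\cap\mathcal U=\emptyset$. For such a $\mathcal T$, take $\mathcal S=\mathcal U\cup\mathcal T$. If $\mathcal V\ne\mathcal U$, then $\mathcal S\setminus\mathcal V$ meets $\mathcal U$, so the user can compute and remove that term. What remains is $W_{d_{\mathcal U},\mathcal T}$. ∎

### C. Reduction to Shifted Topologies

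To apply Lemma 3 we need a suitable shifted family $\mathsf D$. The next lemma shows that any sequence of shifts ending in a shifted family provides one.

**Lemma 4.** *Let $\mathsf H$ and $\mathsf D$ be $\lambda$-families. If $\sigma_{ij}\mathsf H\preceq\mathsf D$, then $\mathsf H\preceq\mathsf D$.*

*Proof.* Let $G$ be a matrix over a field $\mathbb F$ for which the vectors $\boldsymbol c_{\mathcal U}:=\boldsymbol c_{\mathcal U}(G)$, $\mathcal U\in\sigma_{ij}\mathsf H$, are independent. Denote its columns by $\boldsymbol g_1,\dots,\boldsymbol g_\Lambda$. Let $z$ be an indeterminate, and obtain $G'$ from $G$ by replacing column $j$ with $\boldsymbol g_i+z\boldsymbol g_j$.

When $j\in\mathcal U$ and $i\notin\mathcal U$, write $\mathcal U^*=(\mathcal U\setminus\{j\})\cup\{i\}$. Since determinants are multilinear and alternating,

$$\boldsymbol c_{\mathcal U}(G')=\begin{cases}\boldsymbol c_{\mathcal U},& j\notin\mathcal U,\\ z\,\boldsymbol c_{\mathcal U},& i,j\in\mathcal U,\\ \boldsymbol c_{\mathcal U^*}+z\,\boldsymbol c_{\mathcal U},& j\in\mathcal U,\ i\notin\mathcal U.\end{cases}$$

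Apply the following invertible operations over $\mathbb F(z)$ to the vectors indexed by $\mathcal U\in\mathsf H$.

- In the second case, divide by $z$.
- In the third case, if $\mathcal U^*\in\mathsf H$, subtract $\boldsymbol c_{\mathcal U^*}(G')=\boldsymbol c_{\mathcal U^*}$ and then divide by $z$.

Leave all other vectors unchanged. A member $\mathcal U$ that the shift does not move now has the vector $\boldsymbol c_{\mathcal U}$. A member that it moves has the vector $\boldsymbol c_{\mathcal U^*}+z\boldsymbol c_{\mathcal U}$.

At $z=0$, these are exactly the independent vectors indexed by $\sigma_{ij}\mathsf H$. Some $|\mathsf H|\times|\mathsf H|$ minor is therefore a nonzero polynomial in $z$. Hence the vectors $\boldsymbol c_{\mathcal U}(G')$, $\mathcal U\in\mathsf H$, are independent over $\mathbb F(z)$. ∎

### D. Completing the Proofs

*Proof of Theorem 2.* Lemma 1 gives the lower bound. For the upper bound, take $\mathsf H\in\mathfrak F$. Every shift that changes a topology decreases the nonnegative integer $\sum_{\mathcal U\in\mathsf H}\sum_{u\in\mathcal U}u$. Finitely many shifts therefore turn $\mathsf H$ into a shifted topology $\mathsf D$, which belongs to $\mathfrak F$.

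Split $\mathsf H$ into *layers*. For $\ell\ge1$, the layer $\mathsf H_{\lambda,\ell}$ is the family of $\lambda$-sets that have multiplicity at least $\ell$. Thresholding commutes with taking maxima and minima, so the layers of $\sigma_{ij}\mathsf H$ are the families $\sigma_{ij}\mathsf H_{\lambda,\ell}$. Thus each $\mathsf D_{\lambda,\ell}$ is shifted and is obtained from $\mathsf H_{\lambda,\ell}$ by a sequence of shifts.

Start from $\mathsf D_{\lambda,\ell}\preceq\mathsf D_{\lambda,\ell}$ and apply Lemma 4 backwards along this sequence. This gives $\mathsf H_{\lambda,\ell}\preceq\mathsf D_{\lambda,\ell}$. Serving the layers one after another by Lemma 3, we obtain, for integer $t$,

$$R_t(\mathsf H)\le\sum_{\lambda,\ell}\Phi_{\mathsf D_{\lambda,\ell}}(t)=\Phi_{\mathsf D}(t).$$

The placement does not depend on $\mathsf H$, and $\mathsf D$ does not depend on $t$. Memory sharing between consecutive integers therefore serves $\mathsf H$ with load $\Phi_{\mathsf D}(\Lambda M/N)$, which is at most the claimed maximum. Irrational values of $\Lambda M/N$ follow by approximation from below. ∎

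*Proof of Theorem 1.* Relabelings and shifts only permute multiplicities among sets of equal size. Hence Theorem 2 applies to $\mathfrak F(\boldsymbol L,K)$.

In any topology of this class, at most $P(m)$ users satisfy $\max\mathcal U\le m$. The $k$th smallest value of $\max\mathcal U$ is therefore at least $m_k$. Since $\varphi_m(t)$ is nonincreasing in $m$,

$$\Phi_{\mathsf H}(t)\le\sum_{k=1}^K\varphi_{m_k}(t).$$

Equality holds for all $t$ if we list the users of the full topology by increasing $\max\mathcal U$ and activate the first $K$. ∎

*Proof of Theorem 3.* Let $\mathsf D$ be the $w$-stacked topology with $\mathcal N_i=[n_i]$. It consists of the $\lambda$-sets whose second largest element is at most $w$, so it is shifted. Both $\mathsf H$ and $\mathsf D$ have $\binom{n_i}{\lambda-1}$ members with maximum $i$. Thus $\Phi_{\mathsf H}=\Phi_{\mathsf D}$, and this is the expression in the theorem. By Lemmas 1 and 3, memory sharing and the symmetry of the MAN placement, it remains to prove that $\mathsf H\preceq\mathsf D$.

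Let $G$ be upper triangular, with distinct indeterminates on and above the diagonal. Take $\mathcal A\in\mathsf D$ and $\mathcal U\in\mathsf H$. If $\max\mathcal A>\max\mathcal U$, the last row of $G[\mathcal A,\mathcal U]$ is zero. If both maxima equal $i$, then

$$\det G[\mathcal A,\mathcal U]=G_{ii}\det G[\mathcal A\setminus\{i\},\mathcal U\setminus\{i\}].$$

So the matrix $(\det G[\mathcal A,\mathcal U])$, with rows and columns grouped by their maxima, is block triangular. Its $i$th diagonal block is $G_{ii}$ times the matrix of all minors of order $\lambda-1$ of $G[[n_i],\mathcal N_i]$.

The $a$th smallest element of $\mathcal N_i$ is at least $a$. Hence the diagonal of $G[[n_i],\mathcal N_i]$ consists of indeterminates, whose product appears exactly once in its determinant. This matrix is therefore invertible. By the Cauchy–Binet formula, so is its matrix of minors. All nonempty diagonal blocks are thus invertible, and $\mathsf H\preceq\mathsf D$. ∎

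## VI. Proof of the Bound for Random Topologies

We use the following consequence of Talagrand's inequality. An element is *pivotal* for an event if changing its membership in the random set changes whether the event occurs.

**Lemma 5 ([21, Cor. 1.2]).** *There is an absolute constant $c>0$ with the following property. Include each element of a finite set independently with probability $s\in(0,1)$. Let $h(s)$ be the probability of an increasing event that is neither empty nor certain. If every element is pivotal with probability at most $\eta$, then*

$$h'(s)\ge c\,h(s)(1-h(s))\ln(1/\eta).$$

Since $\lambda$ and $t$ are fixed, $R_{\mathrm{comb}}/Q\to1/\binom{t+\lambda}{\lambda}$. Sending whole files to $o(Q)$ users therefore costs $o(R_{\mathrm{comb}})$.

### A. Distinct Access Sets

By passing to subsequences, it suffices to prove Theorem 4(a) when $K/Q\to p\in[0,1]$. If $p=1$, apply Lemma 3 with $\mathsf D$ the family of all $\lambda$-sets.

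Otherwise fix $p<p_1<p_2<p_3<1$, and choose integers $b=b(\Lambda)$ with $1-(1-b/\Lambda)^\lambda\to p_3$. Let $\mathsf D$ be the shifted family of all $\lambda$-sets that meet $[b]$. Then $|\mathsf D|/Q\to p_3$, and Lemma 2 gives

$$\frac{\Phi_{\mathsf D}(t)}{R_{\mathrm{comb}}}=1-\frac{\binom{\Lambda-b}{t+\lambda}}{\binom{\Lambda}{t+\lambda}}\to\psi(p_3).\tag{7}$$

Let $G$ be a matrix of independent indeterminates over $\mathbb F_2$, and consider the $Q$ vectors $\boldsymbol c_{\mathcal U}$ of (4). They have rank $|\mathsf D|$, as specializing $G$ to the identity shows. Permuting the columns of $G$ only renames indeterminates, so the rank of any subfamily is invariant under relabeling.

Let $\mathsf G_s$ contain each $\lambda$-set independently with probability $s$. Put

$$h(s)=\Pr\big[\boldsymbol c_{\mathcal U}\in\operatorname{span}\{\boldsymbol c_{\mathcal V}:\mathcal V\in\mathsf G_s\setminus\{\mathcal U\}\}\big].$$

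This function is nondecreasing and does not depend on $\mathcal U$. Adding $\mathcal U$ raises the rank exactly when the displayed event fails. Hence the expected rank of the vectors indexed by $\mathsf G_s$ has derivative $Q(1-h(s))$. Integrating gives

$$\frac{|\mathsf D|}{Q}=\int_0^1(1-h(s))\,ds\le p_2+1-h(p_2).$$

Thus $1-h(p_2)\ge p_3-p_2-o(1)$.

We next show that $h(p_1)\to0$. Let $f$ be the indicator of the event defining $h$, and let $I_{\mathcal V}$ be the probability that $\mathcal V\neq\mathcal U$ is pivotal for it. Let $\xi_{\mathcal V}$ be the indicator of $\mathcal V\in\mathsf G_s$. The variables $(\xi_{\mathcal V}-s)/\sqrt{s(1-s)}$ are orthonormal, and their inner products with $f$ are $\sqrt{s(1-s)}\,I_{\mathcal V}$. Bessel's inequality gives

$$s(1-s)\sum_{\mathcal V}I_{\mathcal V}^2\le1 .$$

By symmetry, $I_{\mathcal V}$ depends only on $j=|\mathcal V\setminus\mathcal U|\in[\lambda]$. For $\Lambda>2\lambda$, each value of $j$ is shared by $\binom\lambda j\binom{\Lambda-\lambda}{j}\ge\Lambda-\lambda$ sets. Hence $I_{\mathcal V}=O(\Lambda^{-1/2})$, uniformly for $s\in[p_1,p_2]$.

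For large $\Lambda$ the event is not certain, and if it is empty then $h(p_1)=0$. In the remaining case, Lemma 5 shows that the derivative of $\ln\frac{h}{1-h}$ tends to infinity uniformly on $[p_1,p_2]$. This function is bounded above at $p_2$, so $h(p_1)\to0$.

Delete from $\mathsf G_{p_1}$ every member whose vector is spanned by those of the other members. The remaining vectors are independent, and the expected number of deletions is $p_1Q\,h(p_1)=o(Q)$.

To pass to $\mathsf H$, give all $\lambda$-sets independent uniform labels in $[0,1]$. Let $\mathsf H$ consist of the $K$ sets with the smallest labels, and $\mathsf G_{p_1}$ of those with labels at most $p_1$. Then $\mathsf H\subseteq\mathsf G_{p_1}$ with probability tending to one. We can therefore split $\mathsf H$ into a family $\mathsf H'\preceq\mathsf D$ and a remainder of expected size $o(Q)$.

Serve $\mathsf H'$ by Lemma 3, and send whole files to the remainder. By (7), the expected load is at most $(\psi(p_3)+o(1))R_{\mathrm{comb}}$. Letting $p_3\downarrow p$ proves part (a). ∎

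### B. The Ensemble $\mathcal B_\lambda$

Put $\theta=\kappa/(1+\kappa)$, so that $\sum_{\ell\ge1}\theta^\ell=\kappa$. For fixed $\ell$, a given $\lambda$-set belongs to the layer $\mathsf H_{\lambda,\ell}$ with probability

$$\binom{K-\ell+Q-1}{Q-1}\Big/\binom{K+Q-1}{Q-1}\to\theta^\ell .$$

The ensemble is invariant under all permutations of the $Q$ access sets. Each layer, conditioned on its size, is therefore a uniformly random $\lambda$-family. By part (a) and the concavity of $\psi$, layer $\ell$ can be served with expected load at most $(\psi(\theta^\ell)+o(1))R_{\mathrm{comb}}$.

Serve the first $J$ layers in this way. The expected number of remaining users is $(\kappa-\sum_{\ell\le J}\theta^\ell+o(1))Q$, and we send them whole files. Letting $\Lambda\to\infty$ and then $J\to\infty$ gives

$$\limsup\frac{\mathbb E\,R_t(\mathsf H)}{R_{\mathrm{comb}}}\le\sum_{\ell\ge1}\psi(\theta^\ell).$$

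Since $\psi(p)\le\alpha p$, the sum is at most $\alpha\kappa$. Since $\psi$ is increasing and at most $1$, the sum is also at most

$$\int_0^\infty\psi(\theta^x)\,dx\le\frac1{\ln(1/\theta)}\int_0^1\min\Big\{\alpha,\frac1p\Big\}\,dp\le(\kappa+1)(1+\ln\alpha).$$

The last step uses $\ln(1/\theta)\ge1-\theta$. Dividing by $\kappa$ proves part (b). ∎

## VII. Conclusions

Under uncoded placement and with at least as many files as active users, the exact tradeoff of [7] extends to every number of active users, in the worst case over who is active. The MAN placement remains optimal and the cache-permutation converse remains tight. Only the delivery has to change, by giving the absent users suitable linear combinations of the real demands.

We do not determine the optimal load of every individual topology. For example, with $\Lambda=4$ and $t=1$, users $12$ and $34$ can be served by two XORs, whereas their shifted family $\{12,13\}$ needs three transmissions. Theorem 4 is only an upper bound, and the exact average load over random topologies remains open.
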